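# A Maxwell Construction for Dense Inertial Sequence Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with no global clock cannot jump from one memory to the next: it must pass through their mixture. Inertia carries it across, and with enough inertia the crossings take a vanishing fraction of the time. Does the network then regain the storage capacity of a clocked one? Here we prove that it does not. We study the dense inertial Hopfield network of Gökmen et al., with random patterns and activation $m^n$, $n\ge2$, at zero temperature in the pure-relay limit, and we lengthen its relay to $L$ neurons. The number of units is sent to infinity before time. As $L\to\infty$, the capacity converges to the load at which the synchronous overlap map obeys an equal-area rule, strictly below the synchronous capacity. The limit is the same for fixed-order sweeps and for renewal clocks whose intervals have a density, a finite variance and a refractory period. For fixed-order sweeps it is an upper bound at every $L$, and for large $n$ one relay neuron already attains it up to an exponentially small relative error.

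---

A clock lets all parts of a computer change their state together. Gökmen et al. [1] showed that a Hopfield network can replay a stored sequence without one, if each visible neuron receives its next value through a momentum-like partner. For pairwise couplings they found a critical load near $0.17$, compared with $0.269$ under synchronous updates [2]. Is such a gap due to too little inertia, or is it a price of asynchrony that no amount of inertia removes?

Here we answer this question for the dense version [3,4] of their network. To see the mechanism, picture the replay as a film strip. Each frame is a long stretch of nearly pure pattern, and consecutive frames meet at a narrow seam of mixed states. The network copies each frame to the next, and asynchrony blurs the copy slightly along the strip. Inside a frame the blur is harmless. At a seam, however, neither pattern is strong, so every seam is a seed of the blackout phase. Above a certain load the seed grows by a fixed amount at each copy. Longer frames then only postpone the failure.

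Equal-area rules for moving fronts are known in spatially coupled codes [5] and population dynamics [6], and fronts are known to travel along the time axis of systems with long delays [7]. Delays have long been used to stabilise sequences [8]. The closest capacity calculation we know is the generating-functional solution of the synchronous dense network by Mishima, Sakata and Mimura [9]. Pairwise networks with partially parallel updates are treated in Ref. [10]. We derive the asynchronous dynamics from the neurons, and prove that a front criterion decides whether the whole train of competing patterns survives.

**A network with adjustable inertia.** Fix an integer $n\ge2$. Store independent uniform patterns $\xi^0,\dots,\xi^{P-1}\in\{\pm1\}^N$, with $\xi^P=\xi^0$ and $P/N^n\to\alpha>0$. The overlaps and fields are

$$\hat m^\mu(x)=\frac{\xi^\mu\cdot x}{N},\qquad h_i(x)=\sum_\mu \xi_i^{\mu+1}\,\hat m^\mu(x)^n .$$

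Unit $i$ has a visible neuron $x_i$ and $L\ge1$ relay neurons, all equal to $\xi_i^0$ at time $0$. At each later tick of its own clock it performs, in order,

$$x_i\leftarrow p_i^1,\quad p_i^1\leftarrow p_i^2,\quad\dots,\quad p_i^L\leftarrow \operatorname{sign}h_i(x).\tag{1}$$

For $L=1$ this is the noiseless dense network of Ref. [1] in its pure-relay limit $\lambda\to\infty$.

The clocks are independent stationary renewal processes whose intervals $\tau$ have mean $1$. We allow two kinds.

- *Regular clocks* have $\tau=1$. They sweep the units in a fixed order.
- *Irregular clocks* have intervals with a density, a finite variance and a lower bound $\tau_0>0$. Poisson clocks with any positive refractory period are an example.

If instead all units share one clock, the relay merely repeats each state $L$ times. The overlap with successive patterns then follows the map [9]

$$g(m)=\varphi(m^n),\qquad \varphi(h)=\operatorname{erf}\frac{h}{\sqrt2\,\sigma},\qquad \sigma^2=(2n-1)!!\,\alpha .\tag{2}$$

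Below a load $\alpha_{\rm s}$, this map has fixed points $0<m_{\rm u}<m_*$. The last two merge at $\alpha_{\rm s}$, which is the synchronous capacity for every $L$.

**Asynchrony is a spread of ages.** The bit shown by a visible neuron was computed a time $D=\tau_*+\tau_1+\dots+\tau_L$ ago. The summands are independent, and the time $\tau_*$ since the last tick has density $\mathbb P(\tau>u)$. Let $k$ be the density of $D$, and define $m^\mu(t)$ for $\mu\ge0$ by

$$m^\mu=k*y^\mu,\qquad y^0(t)=\mathbf 1_{t\le0},\qquad y^{\mu+1}(t)=\mathbf 1_{t>0}\,\Gamma^\mu(m(t)),\tag{3}$$

$$\Gamma^\mu(m)=\mathbb E\Big[\xi^\mu\operatorname{sign}\Big(\sum_\nu\xi^\nu(m^\nu)^n+\sigma Z\Big)\Big].$$

In this expectation the $\xi^\nu$ are independent signs and $Z$ is an independent standard normal. Since $D$ is bounded away from zero, Eq. (3) has a unique solution, found step by step. Only finitely many overlaps are nonzero on a bounded time interval.

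**Theorem 1.** *For either kind of clock and fixed $n\ge2$, $L$, $\alpha$ and $T$,*

$$\max_{0\le\mu<P}\ \sup_{0\le t\le T}\big|\hat m^\mu(x(t))-m^\mu(t)\big|\to0\quad\text{in probability as }N\to\infty .$$

The proof (Sec. S1) needs no ansatz about which patterns condense. From now on $N\to\infty$ is taken first. We say that the network *retrieves* if $\inf_\mu\sup_t m^\mu(t)>0$. The capacity $\alpha_{\rm c}(L)$ is the supremum of the loads at which it does.

**Equal areas set the capacity.** Define the Maxwell load $\alpha_{\rm M}$ by

$$\boxed{\ \int_0^{m_*}\big[g(m)-m\big]\,dm=0.\ }\tag{4}$$

It is unique, and $0<\alpha_{\rm M}<\alpha_{\rm s}$ (Methods). To measure the spread of ages, put $w=1$ for regular clocks and $w=\sqrt{L\operatorname{Var}\tau}$ for irregular ones.

**Theorem 2.** *Fix $n\ge2$, the load and the clock law. The constants below do not depend on $L$.*

*(a) If $\alpha>\alpha_{\rm M}$, there is $C$ such that*

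$$\sup_t m^\mu(t)\le\exp\big(-n^{\,\mu-CL/w}\big)\qquad\text{for all }\mu\ge CL/w .$$

*This holds for every $L\ge1$ with regular clocks, and for all large $L$ with irregular clocks.*

*(b) If $\alpha<\alpha_{\rm M}$ and $\varepsilon>0$, there is $C$ with the following property. For all large $L$ there are times $0=t_0<t_1<\cdots$ with $|t_{\mu+1}-t_\mu-\mathbb ED|\le Cw$ such that, for every $\mu$,*

$$m^\mu(t)\ge m_*-\varepsilon\qquad\text{on }[\,t_\mu+Cw,\ t_{\mu+1}-Cw\,].$$

*Moreover, $\alpha_{\rm c}(L)\to\alpha_{\rm M}$ as $L\to\infty$.*

The synchronous limit is therefore singular. Below $\alpha_{\rm M}$, a long relay shows every frame with nearly the synchronous quality, except during a fraction $O(w/L)$ of the time. Between $\alpha_{\rm M}$ and $\alpha_{\rm s}$, the clocked network continues indefinitely and the unclocked one does not.

A short simulation would miss this failure. For regular clocks $D$ is uniform on $[L,L+1]$. Induction in Eq. (3) shows that, for $\mu\le L$, the only nonzero overlap on $[\mu(L+1),(\mu+1)L]$ is $m^\mu=g^{\circ\mu}(1)$. The first $L$ frames thus reach exactly their synchronous overlaps, and the lifetime of order $L$ in part (a) is sharp for $\alpha_{\rm M}<\alpha<\alpha_{\rm s}$.

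Evaluating Eqs. (2) and (4) numerically gives the size of the gap. The proofs do not use these values.

| $n$ | $(2n-1)!!\,\alpha_{\rm s}$ | $(2n-1)!!\,\alpha_{\rm M}$ | $\alpha_{\rm M}/\alpha_{\rm s}$ |
|---|---|---|---|
| 2 | 0.25 | 0.14 | 0.54 |
| 3 | 0.20 | 0.039 | 0.20 |
| 5 | 0.16 | 0.0028 | 0.018 |

**One relay neuron is nearly enough.** For a steep activation, the original two-species architecture already comes close to the bound.

**Theorem 3.** *There is $n_0$ such that, for regular clocks, $n\ge n_0$ and every $L\ge1$, the network retrieves at all loads $\alpha\le(1-0.99^n)\,\alpha_{\rm M}$. Furthermore, uniformly in $L$,*

$$\alpha_{\rm c}(L)\sim\alpha_{\rm M}\sim\frac{2e^{\gamma_E}}{4^n\,(2n-1)!!}\qquad(n\to\infty),$$

*where $\gamma_E$ is Euler's constant.*

The factor $4^{-n}$ has a simple origin. Halfway through a crossing each overlap is about $1/2$, so the squared signal is about $4^{-n}$. The synchronous network never visits this state, and $\alpha_{\rm M}/\alpha_{\rm s}=O(4^{-n}\log n)$ (Methods).

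**Outlook.** A clocked memory can operate up to the load at which its retrieval state disappears. The asynchronous memory studied here creates an interface at every step, so it needs the retrieval state to advance against blackout.

Our theorems do not cover finite $\lambda$, sweeps whose order is redrawn each time, or the pairwise case $n=1$. In the pairwise network the crosstalk variance is itself dynamical. Whether a front criterion explains the gap between $0.17$ and $0.269$ remains open.

## Methods

**The overlap map.** The derivative $g'(m)\propto m^{n-1}e^{-m^{2n}/2\sigma^2}$ starts at zero, rises and then falls. Positive fixed points exist exactly when

$$\sigma\le\sigma_{\rm s}=\max_{z>0}\ \operatorname{erf}(z/\sqrt2)^n/z .$$

The choice $z=\sqrt{2\log n}$ gives $\sigma_{\rm s}^2\ge(1-o(1))/(2\log n)$. For $\sigma<\sigma_{\rm s}$ there are two positive fixed points, $g(m)>m$ exactly on $(m_{\rm u},m_*)$, and $g'(m_*)<1$.

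Let $\mathcal A(\sigma)$ be the integral in Eq. (4). Its derivative is $\int_0^{m_*}\partial_\sigma g<0$. It tends to $1/2$ as $\sigma\to0$ and is negative at $\sigma_{\rm s}$. It therefore has a unique zero $\sigma_{\rm M}<\sigma_{\rm s}$. Since $g$ is the distribution function of $\Theta=|\sigma Z|^{1/n}$,

$$\mathcal A=\tfrac12m_*^2-\mathbb E[\Theta;\ \Theta\le m_*].\tag{5}$$

**Bounds on competing patterns.** Put $X=\sum_{\nu\ne\mu}\xi^\nu(m^\nu)^n$. Averaging over $\xi^\mu$ gives, for $m^\mu\ge0$,

$$0\le\Gamma^\mu=\mathbb P\big(|\sigma Z+X|\le(m^\mu)^n\big)\le g(m^\mu),\tag{6}$$

because a centred interval has the largest Gaussian mass for its length. In particular, all overlaps stay nonnegative. Bessel's inequality and $\mathbb E|\xi^\mu+\xi^\nu|=1$ give

$$\sum_\mu(\Gamma^\mu)^2\le1,\qquad\Gamma^\mu+\Gamma^\nu\le1\quad(\mu\ne\nu).\tag{7}$$

The same two bounds pass to $y(t)$ and, by convexity, to $m(t)$.

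Two patterns alone compete through the map

$$G(a,b)=\big(\gamma(a,b),\gamma(b,a)\big),\qquad\gamma(a,b)=\tfrac12\big[\varphi(a_+^n+b_+^n)+\varphi(a_+^n-b_+^n)\big].$$

The function $\gamma$ is $C^1$. It satisfies $\partial_a\gamma\ge0$, strictly for $a>0$, and $\partial_b\gamma\le0$, strictly for $a,b>0$. We use the maximum norm on pairs.

Suppose all overlaps other than $m^\mu,m^{\mu+1}$ are at most $\varrho$. By Eq. (7), their contribution to the field is centred with variance at most $\varrho^{2n-2}$. Since $|\varphi''|\le\sigma^{-2}$, Taylor's formula gives

$$\big|(\Gamma^\mu,\Gamma^{\mu+1})-G(m^\mu,m^{\mu+1})\big|\le\varrho^{2n-2}/\sigma^2.\tag{8}$$

**Rescaled time.** For Theorems 2 and 3, measure time in units of $w$. Put $\ell=\mathbb ED/w$, which tends to infinity with $L$. The delay kernel becomes $\kappa_L(\cdot-\ell)$, where $\kappa_L$ is the density of $(D-\mathbb ED)/w$.

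For regular clocks, $\kappa_L$ equals the uniform density $\kappa$ on $[-\frac12,\frac12]$. For irregular clocks, let $\kappa$ be the standard normal density. Prokhorov's local limit theorem states that standardised sums of i.i.d. variables with a density and finite variance have densities converging to $\kappa$ in $L^1$. The extra summand $(\tau_*-\mathbb E\tau_*)/w$ tends to zero, so $\|\kappa_L-\kappa\|_1\to0$.

In both cases $\kappa$ is even, unimodal and at most $1$. Hence $\kappa*y$ is $1$-Lipschitz whenever $0\le y\le1$.

**A barrier from the area rule.** The following lemma is a form of the known scalar front criterion [5,6]. We prove the version we need.

**Lemma 1.** *Let $f:[0,1]\to[0,1]$ be continuous and nondecreasing, with largest fixed point $\bar m>0$. Put $F(a)=\int_0^a(f(s)-s)\,ds$, and assume $F(a)<F(\bar m)$ for all $a<\bar m$. For each $\theta<\bar m$ there are $\eta>0$ and a nondecreasing $1$-Lipschitz function $\psi:\mathbb R\to[0,\bar m-\eta]$, zero on $(-\infty,0]$, such that $\psi(+\infty)>\theta$ and*

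$$\kappa*f(\psi)\ge\psi+\eta\qquad\text{wherever }\psi>0 .$$

*Proof.* Let $f_\eta(a)=f((a-\eta)_+)$, with corresponding $F_\eta$ and $\bar m_\eta\le\bar m$. The hypothesis gives points $s$ arbitrarily close to $\bar m$ with $f(s)>s$. Hence $\bar m_\eta\to\bar m$ as $\eta\to0$.

If $y$ is bounded and nondecreasing with $y(-\infty)=0$, then

$$\int y\;d(\kappa*y)=\tfrac12\,y(+\infty)^2 .\tag{9}$$

Indeed, after normalising $y$ to be a distribution function, the integral is $\mathbb P(Y'\le Y+K)$, where $Y,Y'\sim y$ and $K\sim\kappa$ are independent. This equals $1/2$ by symmetry.

Start from $y_0=\mathbf 1_{z>0}$, and set $a_r=\kappa*y_r$ and $y_{r+1}=\mathbf 1_{z>0}f_\eta(a_r)$. These functions are nondecreasing in $z$, and they decrease with $r$ to limits $y,a$. By Eq. (9),

$$\int_{a_r(0)}^{a_r(\infty)}f_\eta=\int y_{r+1}\,da_r\le\int y_r\,da_r=\tfrac12a_r(\infty)^2 .$$

That is, $\int_0^{a_r(0)}f_\eta\ge F_\eta(a_r(\infty))$. For the limit pair the same computation is an equality. Since $a_r(\infty)=f_\eta^{\circ r}(1)\to\bar m_\eta$, we obtain

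$$F_\eta(a(\infty))=\int_0^{a(0)}f_\eta\ge F_\eta(\bar m_\eta).$$

Now $a(\infty)\le\bar m$, and $F_\eta\to F$ uniformly. The hypothesis therefore forces $a(\infty)\to\bar m$ as $\eta\to0$.

For small $\eta$, take $\psi=(a-\eta)_+$. Then $f(\psi)\ge y$, so $\kappa*f(\psi)\ge a$, which is the required inequality. Since $a(-\infty)=0$, a translate of $\psi$ vanishes on $(-\infty,0]$. ∎

**Blackout above the Maxwell load.** We prove Theorem 2(a). For $\alpha>\alpha_{\rm M}$ we have $\int_0^b(s-g(s))\,ds>0$ for all $b\in(0,1]$. Lemma 1 therefore applies to $f(a)=1-g(1-a)$, with $\bar m=1$. Put $\varsigma=\min(\sigma,1)$ and choose $\theta=1-\varsigma/e$.

Let $c=\eta/2$, and assume $\|\kappa_L-\kappa\|_1\le c$. This always holds for regular clocks. Wherever $\psi(z+c)>0$,

$$\kappa_L*f(\psi)(z)\ \ge\ \kappa*f(\psi)(z+c)-2c\ \ge\ \psi(z+c).\tag{10}$$

Elsewhere the outer inequality is trivial. The mirror-image statement holds for $\psi(-\cdot)$.

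Set $v_\mu(z)=1-m^\mu(\mu\ell+z)$. Equation (6) gives $v_{\mu+1}\ge\kappa_L*f(v_\mu)$.

The first pulse $y^1(t)$ vanishes for $t\le0$ and is at most $g\big(\int_{t-\ell}^\infty\kappa_L\big)$. The densities $\kappa_L$ are tight. Hence there is $R$, independent of $L$, such that $v_1\ge1-\eta$ outside $[-R,\ell+R]$. It follows that $v_1(z)$ dominates both $\psi(z-\ell-R)$ and $\psi(-z-R)$. Iterating Eq. (10),

$$v_{\mu+1}(z)\ge\max\{\psi(z-\ell-R+c\mu),\ \psi(-z-R+c\mu)\}\ge\psi(c\mu-R-\ell/2).$$

After $O(\ell)$ frames the right side exceeds $\theta$, so $\sup_tm^{\mu+1}\le\varsigma/e$. Finally, $g(a)\le a^n/\sigma$ implies $g(\varsigma e^{-s})\le\varsigma e^{-ns}$, which gives the stated decay. ∎

This argument uses only $\Gamma^\mu\le g(m^\mu)$, and $g$ decreases with the load. The same constants therefore work at all larger loads, and $\limsup_L\alpha_{\rm c}(L)\le\alpha_{\rm M}$. Theorem 2(b), proved in Sec. S2, gives the matching lower bound.

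**Retrieval with a relay of any length.** We prove Theorem 3. Throughout, $n$ is large. Define $\sigma_\pm$ by $\mathbb E\Theta=\frac12\pm2(0.98)^n$. Since $\mathbb E\log|Z|=-\frac12\log(2e^{\gamma_E})$,

$$\sigma_\pm=\frac{(1\pm4\cdot0.98^n)^n}{(2\,\mathbb E|Z|^{1/n})^n}\sim\sqrt{2e^{\gamma_E}}\;2^{-n}.$$

Thus $2^{-n}\le\sigma_\pm\le2^{1-n}$ and $(\sigma_-/\sigma_+)^2\ge1-0.99^n$.

At $\sigma_+$, the tail $\mathbb E[\Theta;\Theta>0.9]$ is doubly exponentially small in $n$. So $m_*>0.9$, Eq. (5) gives $\mathcal A<0$, and $\sigma_{\rm M}<\sigma_+$. It remains to prove retrieval for every $\sigma\le\sigma_-$. Theorem 2(a) then gives $\sigma_-\le\sigma_{\rm M}$, and all the assertions follow.

Here $\ell=L+\frac12$, and $m(t)$ is the average of $y$ over the unit *window* centred at $t-\ell$. We define times $s_\mu$ recursively, starting from $s_0=0$. Call $[s_\mu-\frac18,s_\mu+\frac18]$ *core* $\mu$, and call the gap before it *plateau* $\mu$. Let $A_\mu$ and $B_\mu$ be the integrals of $y^\mu$ and $y^{\mu+1}$ over core $\mu$, and set

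$$s_{\mu+1}=s_\mu+\ell+\tfrac12(A_\mu-B_\mu).$$

We claim that:

1. On plateau $\mu$, $y^\mu\ge1-\sigma$.
2. On core $\mu$, $y^\nu\le\sigma$ for all $\nu\ne\mu,\mu+1$.
3. $|A_\mu-B_\mu|\le0.01$ and $A_\mu+B_\mu\ge0.23$.

These hold up to the end of core $0$, where $A_0=1/8$ and $B_0=g(1)/8$. Since $y(t)$ depends only on values up to time $t-1$, we can proceed by induction in time. By claim 3, plateaus are longer than $1$, so a window meets at most one core.

Suppose the window for the time $s_{\mu+1}+u$ contains core $\mu$. Integrating over the core and the two adjacent pieces of plateau, and using Eq. (7), gives

$$|m^\mu-(\beta-u)|\le\sigma,\qquad|m^{\mu+1}-(\beta+u)|\le\sigma,\tag{11}$$

where $\beta=\frac38+\frac12(A_\mu+B_\mu)\ge0.49$. All other overlaps are then at most $\sigma$.

*Plateau $\mu+1$.* The window is centred between $s_{\mu-1}$ and $s_\mu$, with the convention $s_{-1}=-\infty$. If it contains a core, Eq. (11) for that core gives $m^\mu\ge0.615-\sigma$. Otherwise at least three quarters of it lie in plateau $\mu$. In either case $m^\mu\ge0.6$.

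By Eq. (7), $\sum_{\nu\ne\mu}(m^\nu)^n\le0.4^{\,n-2}$. Equation (6) now yields claim 1:

$$y^{\mu+1}\ge\varphi(0.6^n-0.4^{\,n-2})\ge\varphi(\sigma^{0.9})\ge1-\sigma .$$

*Core $\mu+1$.* Equation (11) applies throughout. Claim 2 follows from $g(\sigma)\le\sigma$.

By the monotonicity of $\gamma$, the errors in Eq. (11) act at worst as shifts of $u$ by $\pm\sigma$. Together with Eq. (8), this puts both $A_{\mu+1}$ and $B_{\mu+1}$ within $2\sigma$ of

$$I=\int_{-1/8}^{1/8}\gamma(\beta-u,\beta+u)\,du=\int_0^{1/8}\varphi\big((\beta-u)^n+(\beta+u)^n\big)\,du\ \ge\ \int_{0.49}^{0.615}g .$$

The last integral decreases with $\sigma$. At $\sigma_-$ it is at least

$$0.615-\mathbb E\Theta-g(0.49)\ge0.115+0.98^n .$$

This proves claim 3 and closes the induction. Every plateau contains a full window, so $\sup_tm^\mu\ge1-\sigma$ for every $\mu$. ∎

## References

1. D. E. Gökmen, M. Fruchart, D. Zendrikov, G. Indiveri, G. Biroli and V. Vitelli, *Inertial asynchronous computation*, arXiv:2607.21965.
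2. A. Düring, A. C. C. Coolen and D. Sherrington, J. Phys. A **31**, 8607 (1998).
3. D. Krotov and J. J. Hopfield, *Dense associative memory for pattern recognition*, NeurIPS (2016).
4. H. T. Chaudhry, J. A. Zavatone-Veth, D. Krotov and C. Pehlevan, *Long sequence Hopfield memory*, arXiv:2306.04532.
5. S. Kudekar, T. Richardson and R. Urbanke, *Wave-like solutions of general one-dimensional spatially coupled systems*, arXiv:1208.5273.
6. M.-H. Wang, M. Kot and M. G. Neubert, J. Math. Biol. **44**, 150 (2002).
7. G. Giacomelli, F. Marino, M. A. Zaks and S. Yanchuk, Europhys. Lett. **99**, 58005 (2012).
8. H. Sompolinsky and I. Kanter, Phys. Rev. Lett. **57**, 2861 (1986).
9. M. Mishima, A. Sakata and K. Mimura, *Sequential retrieval in dense associative memory: asymptotic dynamics and storage capacity*, arXiv:2609.13987. Their interaction order is our $n+1$.
10. M. Aguilera and D. De Martino, *Storing infinite dynamical attractors in nonreciprocal associative neural networks*, arXiv:2609.07341.
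11. G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995).
12. A. Dembo, E. Lubetzky and O. Zeitouni, *Universality for Langevin-like spin glass dynamics*, Ann. Appl. Probab. **31** (2021).
13. P. C. Fife and J. B. McLeod, Arch. Ration. Mech. Anal. **65**, 335 (1977).
14. X. Chen, Adv. Differential Equations **2**, 125 (1997).
15. Y. Zhang and X.-Q. Zhao, *Bistable travelling waves in competitive recursion systems*, J. Differential Equations **252** (2012).

# Supplementary Information

## S1. From neurons to the delay equation

We prove Theorem 1 by bounding the probability of each microscopic history, and then summing over histories with the wrong overlap. The strategy is related to annealed large deviations [11] and Lindeberg universality [12] for asymmetric spin glasses. The index shift $\mu\to\mu+1$ makes the crosstalk along a fixed history a martingale in the pattern index.

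### Stage 0: setup

Use unscaled time, with $\tau_0=1$ for regular clocks. For $T=0$ the theorem follows from Hoeffding's inequality. We assume it up to time $T$ and extend it to $T+\tau_0$.

By time $T$, unit $i$ has written at most $d=\lfloor T/\tau_0\rfloor+1$ bits, at its ticks $t_{i1},t_{i2},\dots$. A *history* $\omega=(\omega_{ij})$ is any assignment of these bits. Together with the clocks and $\xi^0$, it determines a trajectory $x^\omega(t)$ up to time $T+\tau_0$. Choose $M$ such that $m^\nu$ vanishes up to that time for all $\nu\ge M$.

### Stage 1: a typical event

Let $Q(q)=\alpha\,\mathbb E[Z^nZ'^n]$ for standard normals with correlation $q$, so that $Q(1)=\sigma^2$. There is a sequence $\delta_N\to0$, with $\delta_N\sqrt N\to\infty$, such that the following event $\mathcal G$ has probability tending to one. All $o(1)$ terms are deterministic and uniform.

**(G1)** For all $\nu$ and all $s\le T$, $|\hat m^\nu(x(s))-m^\nu(s)|\le\delta_N$.

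**(G2)** Every subinterval of $[0,T+\tau_0]$ of length $\zeta$ contains at most $(\zeta+o(1))N$ ticks.

**(G3)** For all $x,x'\in\{\pm1\}^N$, we have $\sum_\nu X_\nu=Q(x\cdot x'/N)+o(1)$, where

$$X_\nu=\hat m^\nu(x)^n\,\hat m^\nu(x')^n\,\mathbf 1\{|\hat m^\nu(x)|,|\hat m^\nu(x')|\le\delta_N\}.$$

The first is the induction hypothesis, and the second is the law of large numbers.

For the third, fix $x,x'$. The variables $z=\sqrt N\hat m^\nu(x)$ and $z'=\sqrt N\hat m^\nu(x')$ are uniformly sub-Gaussian, and their joint moments approach the Gaussian ones uniformly in $x,x'$. Hence $P\,\mathbb EX_\nu=Q(x\cdot x'/N)+o(1)$.

Also $|NX_\nu|\le\delta_N^{2n-2}|zz'|$. The inequality $e^u\le1+u+u^2e^{|u|}$ therefore gives, for every fixed real $A$,

$$\mathbb E\,e^{ANX_\nu}\le\exp\big(AN\,\mathbb EX_\nu+O(N^{2-2n})\big).$$

The $X_\nu$ are independent, and $PN^{2-2n}=O(1)$ because $n\ge2$. A deviation of size $\varepsilon$ thus has probability $O(e^{-|A|\varepsilon N})$. For large $|A|$, a union bound over the $4^N$ pairs proves (G3).

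### Stage 2: the probability of one history

Fix $\mu$ and $t\le T+\tau_0$. Condition on clocks satisfying (G2), and on the patterns with index in $\mathcal S=\{0,\dots,M\}\cup\{\mu\}$. For a fixed history $\omega$, define the following vectors and matrices, indexed by the ticks of unit $i$:

$$S_{ij}=\sum_{\nu<M}\xi_i^{\nu+1}m^\nu(t_{ij})^n,\qquad (v_{\nu i})_j=\hat m^\nu(x^\omega(t_{ij}))^n,$$

$$H_i=\sum_{\nu:\ \nu+1\notin\mathcal S}\xi_i^{\nu+1}v_{\nu i},\qquad(\Sigma_i^\omega)_{jj'}=Q\big(x^\omega(t_{ij})\cdot x^\omega(t_{ij'})/N\big).$$

Pattern indices are taken modulo $P$. In the rest of this stage, $\nu$ runs over the terms of $H_i$. The matrix $\Sigma_i^\omega$ is positive semidefinite, with diagonal entries $\sigma^2$.

Suppose $\mathcal G$ holds and $\omega$ is the true history. Then the field read at $t_{ij}$ is $S_{ij}+H_{ij}+o(1)$, since at most two terms have been dropped and each is at most $\delta_N^n$. Moreover, for some $\delta=o(1)$,

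$$|v_{\nu i}|\le\delta,\qquad\Big\|\sum_\nu v_{\nu i}v_{\nu i}^{\top}-\Sigma_i^\omega\Big\|\le\delta\qquad\text{for all }i,\nu.\tag{S1}$$

Fix $\eta>0$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\eta,\infty)$ and $0$ on $(-\infty,-2\eta]$. Put

$$\Psi_i(H)=\eta+\prod_j\chi\big(\omega_{ij}(S_{ij}+H_j)\big),\qquad u_i(H,\Sigma)=\mathbb E\,\Psi_i\big(H+\mathcal N(0,\Sigma)\big).$$

On $\mathcal G$, the true history has $\Psi_i(H_i)\ge1$ for all $i$. The function $u_i$ is at least $\eta$, has bounded third derivatives in $H$, and is Lipschitz in $\Sigma$. These bounds depend only on $\eta$ and $d$.

Reveal the remaining patterns in increasing order. Give unit $i$ the covariance budget $\Sigma_i^\omega+\delta\,\mathrm{Id}$, and subtract $v_{\nu i}v_{\nu i}^\top$ when term $\nu$ is added to $H_i$. Stop before the first term that would have some $|v_{\nu i}|>\delta$, or would leave some budget not positive semidefinite. This rule is predictable, because $v_{\nu i}$ is known before $\xi^{\nu+1}$ is revealed. Under Eq. (S1) the process never stops early.

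We have $u_i(H,\Sigma)=\mathbb E\,u_i(H+Zv,\Sigma-vv^\top)$, and a random sign $\xi$ has the same first two moments as $Z$. Taylor's formula and $u_i\ge\eta$ therefore give

$$\mathbb E\,u_i(H+\xi v,\ \Sigma-vv^\top)\le e^{C_\eta|v|^3}\,u_i(H,\Sigma).$$

The signs $\xi_i^{\nu+1}$ are independent across $i$. So the product of the $u_i$, evaluated at the partial sums and remaining budgets, becomes a supermartingale after division by $\exp(C_\eta\sum|v_{\nu i}|^3)$, the sum being over the terms added so far.

The stopping rule ensures $\sum_\nu|v_{\nu i}|^3\le\delta\,d(\sigma^2+\delta)=o(1)$. Under Eq. (S1), each final budget has norm at most $2\delta$. Using the Lipschitz bound in $\Sigma$ at both ends, we obtain the conditional estimate

$$\mathbb P(\mathcal G,\ \text{the true history is }\omega)\le e^{o(N)}\prod_iu_i(0,\Sigma_i^\omega),\tag{S2}$$

uniformly in $\omega$ and $\mu$.

### Stage 3: summing over histories

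Sort the histories into classes by the rounded values of $x^\omega(s)\cdot x^\omega(s')/N$, with $s,s'$ on a time grid. By (G2), a fine enough grid and rounding make the matrices $\Sigma_i^\omega$ within a class as close as we wish, for all $i$. The number of classes depends on $\eta$ but is bounded in $N$.

Take one representative of a class, with matrices $\Sigma_i$. Let $\pi_i$ be the law of the signs of $S_i+\mathcal N(0,\Sigma_i)$. Every coordinate has variance $\sigma^2$. Hence, throughout the class,

$$u_i(0,\Sigma_i^\omega)\le\pi_i(\omega_i)+C\eta,\qquad C=C(d,\sigma).$$

Let $\tilde\pi$ be the product of the probability laws proportional to $\pi_i+C\eta$. By Eq. (S2), the probability that $\mathcal G$ holds and the true history lies in a subset $B$ of the class is at most $e^{(2^dC\eta+o(1))N}\,\tilde\pi(B)$.

Under $\tilde\pi$, the overlap $\hat m^\mu(x^\omega(t))$ is an average of independent signs. Let $D_i$ be the age of unit $i$ at time $t$. The mean of this average is within $O(\eta)$ of

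$$\frac1N\sum_i\xi_i^\mu\Big[\xi_i^0\,\mathbf 1_{D_i\ge t}+\varphi\Big(\sum_{\nu<M}\xi_i^{\nu+1}m^\nu(t-D_i)^n\Big)\mathbf 1_{D_i<t}\Big].$$

This expression does not depend on the class. With the conditioning removed, it is an average of bounded i.i.d. variables whose mean is exactly $m^\mu(t)$.

Take $\eta\ll\varepsilon^2$, and apply Hoeffding's inequality to both averages. For large $N$, uniformly in $\mu$,

$$\mathbb P\big(\mathcal G,\ |\hat m^\mu(x(t))-m^\mu(t)|>3\varepsilon\big)\le e^{-cN}.$$

A union bound covers the $P=O(N^n)$ patterns and any finite grid of times. Property (G2) and the continuity of $m$ cover the times in between. This proves Theorem 1. ∎

For a common clock, the state changes only at integer times. The same proof, with the integers as the grid and without (G2), gives the synchronous map (2).

## S2. Retrieval below the Maxwell load

We prove Theorem 2(b), in rescaled time. We construct a single wall between two patterns, show that it repairs small damage, and then join infinitely many walls together. Stages 2 and 3 adapt the barriers of Fife and McLeod [13] and the squeezing argument of Chen [14]. See Ref. [15] for bistable waves in other competitive recursions.

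An isolated wall is a function $U=(a,b):\mathbb R\to[0,1]^2$. From one frame to the next it evolves by

$$\mathcal TU=\kappa*G(U).$$

Write $(a,b)\preceq(a',b')$ if $a\ge a'$ and $b\le b'$, and put $\mathbf e=(-1,1)$. The map $\mathcal T$ preserves this order and commutes with translations. Let $\Lambda\ge1$ be a Lipschitz constant of $G$ on $[-1,2]^2$.

### Stage 1: a standing wall

**Lemma 2.** *If $\alpha<\alpha_{\rm M}$, then $\mathcal T$ has a fixed point $\Phi(z)=(b(-z),b(z))$ with $b\in C^1$, $0<b'\le1$, $b'(\pm\infty)=0$, $b(-\infty)=0$ and $b(+\infty)=m_*$.*

*Proof.* Apply Lemma 1 with $f=g$ and $\theta=m_{\rm u}$. Translate $\psi$ so that it vanishes on $(-\infty,R]$, where $R>0$ and $\int_R^\infty\kappa\le\eta$.

Let $\mathcal K$ be the set of nondecreasing $1$-Lipschitz functions $b:\mathbb R\to[0,m_*]$ such that $b(z)-b(-z)\ge\psi(z)$ for $z\ge0$. It contains $\psi$, and it is convex and compact under locally uniform convergence.

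Put $a=b(-\cdot)$ and $\tilde b=\kappa*\gamma(b,a)$. This function is nondecreasing, $1$-Lipschitz and takes values in $[0,m_*]$. Moreover,

$$\tilde b(z)-\tilde b(-z)=\big(\kappa*\varphi(b^n-a^n)\big)(z).$$

On the positive half-line, $b^n-a^n\ge(b-a)^n\ge\psi^n$. On the negative half-line, $\varphi\ge-1$. So wherever $\psi(z)>0$,

$$\tilde b(z)-\tilde b(-z)\ge\kappa*g(\psi)(z)-\eta\ge\psi(z).$$

At other $z\ge0$ the outer inequality follows from monotonicity. Thus the continuous map $b\mapsto\tilde b$ preserves $\mathcal K$, and the Schauder–Tychonoff theorem gives a fixed point.

Its total rise $\Delta=b(+\infty)-b(-\infty)$ satisfies $m_{\rm u}<\Delta\le m_*$ and

$$\Delta=\varphi\big(b(+\infty)^n-b(-\infty)^n\big)\ge g(\Delta).$$

Hence $\Delta=m_*$, which fixes both limits.

The derivative $b'=\kappa*[\gamma(b,a)]'$ is uniformly continuous and integrable, so it vanishes at infinity. If $b'(z)>0$, then $b(z)>0$, and $[\gamma(b,a)]'>0$ near $z$. Therefore $b'>0$ on $(z-\frac12,z+\frac12)$, and by repetition everywhere. ∎

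### Stage 2: small errors only displace the wall

There are $\rho<1$, $C_1$ and $\delta_1>0$ such that, for $\delta\le\delta_1$ and all $r\ge0$,

$$U\preceq\Phi+\delta\mathbf e\quad\Longrightarrow\quad\mathcal T^rU\preceq\Phi(\cdot+C_1\delta)+\rho^r\delta\,\mathbf e .\tag{S3}$$

The same holds with the order and the sign of $\delta$ reversed.

To prove this, note that at both ends of the wall the Jacobian of $G$ is diagonal, with entries $g'(m_*)$ and $0$. Choose $g'(m_*)<\rho_0<\rho<1$. For some $R$ and all small $\delta$,

$$|G(\Phi\pm\delta\mathbf e)-G(\Phi)|\le\delta\big(\rho_0+\Lambda\mathbf 1_{[-R,R]}\big).$$

After convolution, for some $R'$,

$$|\mathcal T(\Phi\pm\delta\mathbf e)-\Phi|\le\delta\big(\rho+\Lambda\mathbf 1_{[-R',R']}\big).$$

On $[-R'-1,R'+1]$ we have $b'\ge c>0$, so a shift absorbs the last term:

$$\mathcal T(\Phi+\delta\mathbf e)\preceq\Phi(\cdot+\Lambda\delta/c)+\rho\delta\,\mathbf e .$$

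Iterating gives Eq. (S3) with $C_1=\Lambda/[c(1-\rho)]$. The reversed statement is proved in the same way.

### Stage 3: the wall repairs its width

Fix $W>0$. Let $\mathcal C(s,\delta)$ be the set of measurable $U:\mathbb R\to[0,1]^2$ such that

$$\Phi(\cdot-s-W)-\delta\mathbf e\ \preceq\ U\ \preceq\ \Phi(\cdot-s+W)+\delta\mathbf e .\tag{S4}$$

**Lemma 3.** *There is $j\ge2$, independent of $\delta$, with the following property. For all small $\delta$ and every $U\in\mathcal C(s,\delta)$, there is $s'$ with $|s'-s|\le1$ such that $\mathcal T^iU\in\mathcal C(s',\delta/4)$ for all $i\ge j$.*

*Proof.* Take $s=0$ and write $\Phi_\pm=\Phi(\cdot\pm W)$. Clip $U$ componentwise to obtain $V$ with $\Phi_-\preceq V\preceq\Phi_+$ and $|U-V|\le\delta$. All iterates of $V$ stay between $\Phi_-$ and $\Phi_+$.

The second components of $V-\Phi_-$ and $\Phi_+-V$ are nonnegative. Their integrals over $[0,1]$ add up to a constant $2c_1>0$. Suppose the first integral is at least $c_1$; the other case is symmetric.

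Choose $R$ such that $|\Phi_-'|\le1/(4C_1)$ outside $[-R+1,R-1]$. For $z$ in a bounded interval, the values between $\Phi_-(z)$ and $\Phi_+(z)$ lie in a compact subset of $(0,1)^2$. There, all entries of the Jacobian of $G$ are bounded away from zero, with the signs that preserve the order. Also, $\kappa$ dominates a multiple of $\mathbf 1_{[-1/2,1/2]}$, whose high convolution powers are bounded below on any given compact set. Applying these two facts repeatedly gives $j_1$ and $c_2>0$, independent of $U$ and $\delta$, such that

$$\mathcal T^{j_1}V\succeq\Phi_-+c_2\,\mathbf 1_{[-R,R]}\,\mathbf e .$$

Put $\delta'=\Lambda^{j_1}\delta$ and $\vartheta=4C_1\delta'$. Take $\delta$ so small that $\vartheta\le\min(1,c_2)$ and $2\delta'\le\delta_1$. Shifting $\Phi_-$ by $\vartheta$ changes it by at most $c_2$ on $[-R,R]$, and by at most $\delta'$ elsewhere. Since $|\mathcal T^{j_1}U-\mathcal T^{j_1}V|\le\delta'$,

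$$\Phi_-(\cdot+\vartheta)-2\delta'\mathbf e\ \preceq\ \mathcal T^{j_1}U\ \preceq\ \Phi_++\delta'\mathbf e .$$

By Eq. (S3),

$$\Phi_-(\cdot+\vartheta/2)-2\rho^r\delta'\mathbf e\ \preceq\ \mathcal T^{j_1+r}U\ \preceq\ \Phi_+(\cdot+\vartheta/4)+\rho^r\delta'\mathbf e .$$

Take $s'=-\vartheta/2$ and $j=j_1+r$, where $r\ge2$ satisfies $2\rho^r\Lambda^{j_1}\le1/4$. ∎

### Stage 4: joining the walls

Return to the full equation (3). Wall $r$ is the pair

$$U_r(z)=(m^r,m^{r+1})\big((r+1)\ell+z\big).$$

Let $\varrho_r(z)$ be the largest other overlap at the same time. Below, $o(1)$ refers to $L\to\infty$.

*One step.* Let $V:\mathbb R\to[0,1]^2$ be measurable. Suppose that $|U_r-V|\le\zeta$ and $\varrho_r\le\delta\le1$ on an interval where $(r+1)\ell+z\ge\ell/10$. On this interval, shortened by $\sqrt\ell$ at each end,

$$|U_{r+1}-\mathcal TV|\le\Lambda\zeta+\delta^2/\sigma^2+o(1),\qquad\varrho_{r+1}\le g(\delta)+o(1).\tag{S5}$$

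This follows from Eqs. (6) and (8). The $o(1)$ collects $\|\kappa_L-\kappa\|_1$, the mass of $\kappa_L$ outside $[-\sqrt\ell,\sqrt\ell]$, and the residual overlap $m^0\le\int_{\ell/10}^\infty\kappa_L$. It is uniform in $r$, in $V$ and in the interval.

*The first walls.* For $t\le0.9\ell$ we have $m^0=1-o(1)$, and all other overlaps are $o(1)$. On $|z|\le0.8\ell$ it follows that $\varrho_0=o(1)$ and

$$U_0=V_0+o(1),\qquad V_0=\kappa*\big(\mathbf 1_{z\le0},\ g(1)\mathbf 1_{z>0}\big).$$

By Eq. (S5), for each fixed $r$,

$$U_r=\mathcal T^rV_0+o(1),\qquad\varrho_r=o(1)\qquad\text{on }|z|\le0.7\ell .\tag{S6}$$

The function $\mathcal T^rV_0$ takes values in $[0,g^{\circ r}(1)]^2$. Its limits at $-\infty$ and $+\infty$ are $(g^{\circ r}(1),0)$ and $(0,g^{\circ(r+1)}(1))$. Since $g^{\circ r}(1)\downarrow m_*$, some iterate satisfies Eq. (S4) with $s=0$, error $\delta_1$ and a large enough width. Enlarge this width by $C_1\delta_1$ and call it $W$. By Eq. (S3), for every $\delta>0$ there is $r_0$ with $\mathcal T^{r_0}V_0\in\mathcal C(0,\delta/2)$.

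Now fix the constants in order. First take $j$ from Lemma 3 for this $W$. Next take $\delta\le\varepsilon$ small enough for that lemma, with

$$2j\Lambda^{2j}\delta^2/\sigma^2\le\delta/8,\qquad g(\delta)\le\delta/4 .$$

Then choose $r_0$, and finally take $L$ large.

*Induction.* Say that wall $r$ is *held at $s$ with error $\delta$ and range $\beta$* if, on $|z-s|\le\beta\ell$, it satisfies Eq. (S4) and $\varrho_r\le\delta$. By Eq. (S6), wall $r_0$ is held at $0$ with error $\delta$ and range $2/3$.

Suppose wall $r$ is held at some $s$, with $|s|\le r$, error $\delta$ and range $2/3$. The corresponding times are at least $\ell/3$, so Eq. (S5) applies. Extend $U_r$ by $\Phi(\cdot-s)$ outside this range, obtaining $V\in\mathcal C(s,\delta)$. Apply Lemma 3 to $V$, and Eq. (S5) up to $2j$ times. We find that walls $r+j,\dots,r+2j$ are all held at one point $s'$, with $|s'-s|\le1$, error $\delta/2$ and range $0.6$.

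It remains to restore the range. Let $q=r+j+1$, and consider wall $q$ at positions $0.6\ell\le z-s'\le\frac23\ell$. In the coordinates of wall $q+1$, these times lie between $\ell/3$ and $0.4\ell$ to the left of $s'$, which is within its range. At these times $m^{q+1}$ is therefore within $\delta/2+o(1)$ of $m_*$, and every other overlap is at most $\delta/2+o(1)$. Since $\Phi(z-s'\pm W)=(0,m_*)+o(1)$, wall $q$ satisfies the required bounds there with error $\delta$. Wall $q-1$ supplies the left side in the same way.

Thus wall $q$ is held at $s'$ with error $\delta$ and range $2/3$, and $|s'|\le q$. The induction continues indefinitely.

*Conclusion.* Every wall $\mu\ge r_0+j$ is held at some $s_\mu$ with error $\delta/2$ and range $0.6$. For the finitely many earlier walls, use Eq. (S6) and set $s_\mu=0$. Consecutive positions differ by at most $1$.

In the original time units, put $t_{\mu+1}=w[(\mu+1)\ell+s_\mu]$. For $\mu\ge1$, the ranges of walls $\mu-1$ and $\mu$ cover $[t_\mu,t_{\mu+1}]$. They give $m^\mu\ge m_*-\varepsilon$ at distances greater than $Cw$ from its ends, with $C$ independent of $\mu$ and $L$. For $\mu=0$, the same bound follows from $m^0(t)=\mathbb P(D\ge t)$. This proves Theorem 2(b). ∎
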